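# Fair Classification via Sparse Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

When fairness is imposed on disjoint groups, the Bayes optimal classifier thresholds the Bayes regressor and randomizes only at the threshold. Known extensions to overlapping groups spend one coefficient on each constraint, so the threshold is as complex as the whole family of groups. We prove that only a few constraints need to appear in it. For any distribution and any $m$ feasible affine constraints, a single thresholding rule built from $O(\epsilon^{-2}\log(2+m\epsilon^2))$ of them meets all $m$ to within $\epsilon$ and is at least as accurate as the Bayes optimal fair classifier. For a possibly infinite family of pseudo-dimension $V$, $O((V/\epsilon^2)^{V/(V+1)})$ constraints suffice. The first bound, capped at $m$, is optimal up to a universal constant, and the second has the optimal order for every fixed $V$. We also give nearly matching bounds for each individual family of groups. Finally, we show that a sparse rule can be learned in polynomial time from a sample of size polylogarithmic in $m$.

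## 1 Introduction

A lender may treat women and men alike, and the young and the old alike, while still treating older women badly. Guarding against this requires fairness on intersections of attributes. The number of groups then becomes exponential, or infinite if an attribute is continuous. We ask whether accurate fair classifiers remain simple in this setting.

Let $\mathbf x$ be drawn from a distribution $P$ on $\mathcal X$, let $\mathbf y\in\{0,1\}$ be its label, and let $\eta(x)=p(\mathbf y=1\mid\mathbf x=x)$. A classifier is a measurable map $h:\mathcal X\to[0,1]$ giving the probability of a positive prediction. Its error rate is $R(h)=\mathbb E[\eta]-\mathbb E[(2\eta-1)h]$.

**Definition 1 (Affine Fairness).** A constraint consists of a weight $w_j:\mathcal X\to[-1,1]$ and a level $b_j\in[-1,1]$. Its violation is $v_j(h)=\mathbb E[w_jh]-b_j$. A classifier is *$\epsilon$-fair* if $v_j(h)\le\epsilon$ for all $j$, and *fair* if it is $0$-fair. We always assume that a fair classifier exists, and write $R^\star$ for the infimum of $R$ over fair classifiers.

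An equality counts as two constraints. Statistical parity with respect to a sensitive class $S$ inside a group $G$ has $w=\pm1_G\,(1_S-P(S\mid G))$ and $b=0$. A *quota* $\mathbb E[1_Gh]=b_G$ has $w=\pm1_G$. Predictive equality in the sense of [1], with common rate $\rho$, is the quota $b_G=\rho P(G)$. Tolerances can be absorbed into the levels. As in [10], violations are weighted by group size.

**Definition 2 (Thresholding Rule).** Fix a score $f:\mathcal X\to[-1,1]$, regarded as an estimate of $2\eta-1$. A classifier is a *thresholding rule of order at most $s$* if

$$h(x)=\mathbb I\{f(x)>t(x)\}+\tau(w_J(x))\,\mathbb I\{f(x)=t(x)\},\qquad t(x)=\sum_{j\in J}\mu_jw_j(x),$$

where $|J|\le s$, $\mu_j\in\mathbb R$, $w_J=(w_j)_{j\in J}$, and $\tau:\mathbb R^J\to[0,1]$ is measurable.

Thus both the threshold and the randomization consult only $s$ constraints.

Alabdulmohsin [1, Theorem 1] showed that thresholding with randomization at ties is Bayes optimal when the groups are disjoint, each carries one affine equality, and some constant classifier in $(0,1)$ is fair. Later work allows overlapping groups [5–9]. For $m$ constraints it gives rules of order $m$. For an infinite family of pseudo-dimension $V$, applying it to an $\epsilon$-cover gives order $O(1/\epsilon)^V$.

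We replace these bounds by $O(\epsilon^{-2}\log(2+m\epsilon^2))$ and $O((V/\epsilon^2)^{V/(V+1)})$, and prove matching lower bounds. The constraints are relaxed by $\epsilon$, but nothing is added to $R^\star$ and nothing is assumed about the distribution.

**Example 1.** Suppose that applicants have $d$ binary attributes and that parity is required within each of the $3^d$ conjunctions. Earlier characterizations describe a threshold with exponentially many terms. By our result, $O(d/\epsilon^2)$ conjunctions suffice to build a threshold that is $\epsilon$-fair on all of them.

## 2 Related Work

**Bayes Optimal Rules:** Group-wise thresholds were derived in [1–3]. The underlying principle is the generalized Neyman–Pearson lemma [4]. Overlapping groups are treated in [5, 6] and several classes in [7]. The most general characterizations we know are those of Chzhen, Hebiri and Taturyan [8], under Slater's condition, and Zhang et al. [9], under feasibility and a positive tolerance. Neither needs a continuous score. All of these use one multiplier per constraint and do not bound how many are nonzero.

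**Rich Subgroups:** Kearns et al. [10] introduced fairness over VC classes of groups. Their algorithm returns a mixture of classifiers, as does the post-processing algorithm of [6]. A mixture of thresholding rules need not be a thresholding rule and may randomize on the entire population. In experiments with mixed-integer training, [11] found that enforcing a few dozen subgroups was enough.

**Sparse Approximation:** Sampling yields sparse approximate equilibria [12], and dimension-free Helly theorems control the value of a subsampled program [13, 14]. Such arguments control objective values. They do not control the fairness of a hard threshold, since an arbitrarily small change in the threshold can reverse most predictions. Regularity lemmas [15] imitate a classifier using $O(\epsilon^{-2})$ weights, but the imitation is not a thresholding rule.

**Widths and Discrepancy:** Our upper bounds combine a fixed-point argument, in the spirit of Sperner labelings, with an inequality of Carl and Pajor [16]. Chaining that inequality is a known method [17]. Our lower bounds adapt discrepancy arguments to partial colorings: the first has the order of Spencer's bound [19], the second uses Alexander's energy method [20], and the third modifies the volume argument of [21]. Relating weighted spectra to determinants follows [22].

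**Post-Processing Algorithms:** Thresholds are learned from empirical convex programs in [1, 7, 9] and by stochastic optimization in [8]. We use a linear program of this kind and perturb its levels by exponential shifts, a device from graph decomposition [23].

## 3 Preliminaries

Call $h$ *lossless* if $\mathbb E[fh]\ge\mathbb E[fg]$ for every fair classifier $g$. Since $|h-g|\le1$, a lossless classifier satisfies

$$R(h)\le R^\star+\mathbb E|2\eta-1-f|. \tag{1}$$

In particular, $R(h)\le R^\star$ for the Bayes score $f=2\eta-1$. Throughout, $C$ and $c$ denote positive universal constants whose values may change. Our main result is the following.

**Theorem 1.** *For every distribution, every score and every $\epsilon\in(0,1]$, there is a lossless $\epsilon$-fair thresholding rule whose order is at most:*

*(a) $\min\{m,\;C\epsilon^{-2}\log(2+m\epsilon^2)\}$, if there are $m$ constraints;*

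*(b) $C\,(V/\epsilon^2)^{V/(V+1)}$, if the weights belong, up to sign, to a class of pseudo-dimension at most $V$, where $V\ge1$. The number of constraints may be infinite.*

*Moreover, (c) if there are $m$ constraints and some constant in $(0,1)$ is a fair classifier, then there is a lossless fair thresholding rule of order at most $m$.*

For quotas, $V$ is the VC dimension of the groups. Part (c) is essentially classical [4], and we include it to recover [1, Theorem 1] for bounded weights. For disjoint groups $X_k$ it gives the threshold $\mu_kw_k(x)$ on $X_k$. This is the form reached in the proof in [1]. The statement there has a constant threshold on each group, which is valid when $w_k$ is constant on $X_k$ but not in general.

**Example 2.** Take one group with four equally likely points. Let $\eta$ equal $0.1$ and $0.6$ outside $S$, and $0.7$ and $0.9$ inside $S$. Under statistical parity, the unique optimal rule accepts the points with $\eta=0.6$ and $\eta=0.9$ and rejects the others. Hence the threshold must vary with the weight $1_S-1/2$.

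The next theorem shows that the bounds in (a) and (b) cannot be improved, even if accuracy is ignored.

**Theorem 2.** *There are distributions and groups for which, under the quotas $\mathbb E[1_Gh]=P(G)/2$, every $\epsilon$-fair thresholding rule over the Bayes score has order at least:*

*(a) $c\min\{m,\;\epsilon^{-2}\log(2+m\epsilon^2)\}$, with at most $m$ constraints, for any $m\ge256$ and $0<\epsilon\le1/64$;*

*(b) $c_V\,\epsilon^{-2V/(V+1)}$, with groups of VC dimension at most $V$, for any $V\ge1$ and all sufficiently small $\epsilon$. Here $c_V>0$ depends only on $V$.*

A particular family may be much easier than the worst case. To measure this, define

$$D_k=\sup\big|\det\big(w_{j_a}(x_i)\big)_{a,i\le k}\big|^{1/k},$$

where the supremum is over all choices of $k$ constraints and $k$ points. This quantity does not depend on $P$ once the weights are fixed.

**Theorem 3.** *Fix $m$ weights and an integer $k\ge2$.*

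*(a) If $\epsilon>C\sqrt{\log(2+m/k)}\,D_k/k$, then for every distribution, score and feasible levels there is a lossless $\epsilon$-fair thresholding rule of order at most $3k+1$.*

*(b) Suppose that the weights are $\pm1_G$ for $G$ in some family of groups. If $0<\epsilon<D_k/(1152k)$, there are a distribution and feasible quotas for which no thresholding rule over the Bayes score of order at most $k/(2\log_2k)$ is $\epsilon$-fair.*

So for quotas on *every* finite family of groups, $D_k/k$ describes the tradeoff between order and fairness, up to logarithmic factors in each. Up to a constant, $D_k$ is at most the largest discrepancy of the groups on at most $k$ points [21]. For axis-parallel boxes in a fixed dimension this is polylogarithmic in $k$ [24]. Passing to a finite cover as in Appendix A, we find that order $\epsilon^{-1}\operatorname{polylog}(1/\epsilon)$ suffices for quotas on all boxes.

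## 4 Fair Classification via Sparse Thresholding

In this section there are $m<\infty$ constraints, and $w$, $b$ and $v(h)$ denote vectors in $\mathbb R^m$. We write $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$.

### 4.1 Sparse Rules for the Population

Let $h$ be a thresholding rule with coefficients $\mu\ge0$, and let $g$ be fair. Then $(f-\mu\cdot w)(h-g)\ge0$ pointwise, so

$$\mathbb E[fh]-\mathbb E[fg]\;\ge\;\mu\cdot(v(h)-v(g))\;\ge\;\mu\cdot v(h). \tag{2}$$

Thus $h$ is lossless whenever its coefficients are supported on constraints with $v_j(h)\ge0$. We will select such constraints sparsely and *continuously* as a function of $v(h)$, and then take a fixed point. The size of the selection is governed by the Gelfand width

$$\omega_s=\inf_{\operatorname{codim}U\le s}\ \sup\big\{\mathbb E|\mu\cdot w|:\ \mu\in U,\ \|\mu\|_1\le1\big\},$$

where $U$ ranges over linear subspaces of $\mathbb R^m$.

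**Proposition 1.** *If $\epsilon>\omega_s$, there is an $\epsilon$-fair thresholding rule $h$ of order at most $s+1$ whose coefficients satisfy $\mu\ge0$ and $\mu\cdot v(h)\ge0$. In particular, $h$ is lossless.*

Theorem 1 and Theorem 3(a) follow by estimating $\omega_s$.

### 4.2 Sparse Rules for a Sample

Proposition 1 uses Brouwer's theorem and gives no efficient procedure. At the cost of logarithmic factors, a random perturbation can replace it. Fix $\epsilon,\delta\in(0,1)$, draw independent standard exponential variables $\xi_1,\dots,\xi_m$, and set

$$L=\lceil\log(8m/\delta)\rceil,\qquad\beta=\frac{\epsilon}{4L},\qquad\alpha_j=\frac\epsilon2-\beta\lfloor\xi_j\rfloor .$$

Given unlabeled points $x_1,\dots,x_N$, solve

$$\max_{q\in[0,1]^N}\ \frac1N\sum_if(x_i)q_i\quad\text{s.t.}\quad\frac1N\sum_iw_j(x_i)q_i\le b_j+\alpha_j\ \text{ for all }j. \tag{3}$$

**Proposition 2.** *(a) Suppose that (3) is feasible, and let $q$ be its optimal solution of least Euclidean norm. There are vectors $\mu\ge0$ and $\nu$, supported on the constraints that are tight at $q$, such that*

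$$\hat h(x)=\mathbb I\{f(x)>\mu\cdot w(x)\}+\operatorname{clip}(\nu\cdot w(x))\,\mathbb I\{f(x)=\mu\cdot w(x)\} \tag{4}$$

*satisfies $\hat h(x_i)=q_i$ for all $i$.*

*(b) For every sample, with probability at least $1-e^{-L}$ over $\xi$, at most $CL^3/\epsilon^2$ of the $m$ constraints are tight at any feasible point of (3).*

The algorithm returns $\hat h$.

## 5 Analysis

### 5.1 Bayes Consistency

**Theorem 4.** *Let the sample be i.i.d. from $P$ with $N\ge CL^4/\epsilon^4$. With probability at least $1-\delta$, program (3) is feasible and $\hat h$ is a lossless $\epsilon$-fair thresholding rule of order $O(L^3/\epsilon^2)$. In particular, $\hat h$ satisfies (1).*

For $K$ disjoint groups, the bound in [1, Theorem 3] adds terms of order at least $N^{-1/6}+\sqrt{K/N}$ to the right side of (1). Here nothing is added and the groups may overlap. Instead, sampling error appears as a population violation of $O(LN^{-1/4})$.

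The weights and levels may be estimated on separate data. If $\mathbb E|\hat w_j-w_j|+|\hat b_j-b_j|\le\kappa$ for all $j$, run the algorithm with weights $\hat w_j$ and levels $\hat b_j+\kappa$. Every fair classifier remains feasible, so the output is lossless and $(\epsilon+2\kappa)$-fair.

### 5.2 Running Time Analysis

The vectors $\mu$ and $\nu$ are multipliers of one linear program and one convex quadratic program, each with at most $N$ variables and $m+2N$ constraints. For rational inputs, both are solvable in polynomial time. A prediction evaluates the score and $O(L^3/\epsilon^2)$ weights.

## 6 Concluding Remarks

One threshold, with randomization only at ties, remains sufficient when fairness is required on exponentially or infinitely many groups. We determined how many constraints it must contain, both in terms of their number and in terms of their dimension.

Our polynomial-time algorithm attains the order in Theorem 1(a) only up to logarithmic factors, and we do not claim that its sample size is optimal. Our lower bounds concern thresholds that are linear in the weights, which is the form produced by Lagrangian duality. They do not apply to arbitrary functions of a few weights.

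## Statement of Broader Impact

A sparse rule is easier to inspect and tests fewer group memberships at decision time. Because violations are weighted by group size, the guarantees say little about very small groups. Which constraints are appropriate remains a question for the application.

## Appendix A. Proof of Theorem 1

We use Proposition 1, proved in Appendix D, and two published results.

**Carl–Pajor inequality [16].** There is a universal $C_0\ge1$ with the following property. Given vectors $u_1,\dots,u_n$ of norm at most $r$ in a Hilbert space and an integer $k\ge1$, there is a subspace of $\mathbb R^n$ of codimension less than $k$ on which

$$\Big\|\sum_j\mu_ju_j\Big\|\le C_0\,r\sqrt{\frac{\log(1+n/k)}{k}}\;\|\mu\|_1. \tag{5}$$

**Haussler's bound [18].** For $0<\theta\le1$, a class of $[0,1]$-valued functions of pseudo-dimension at most $V$ contains at most $e(V+1)(2e/\theta)^V$ functions that are $\theta$-separated in $L_1(P)$.

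**Part (a).** Take $s=\lceil2C_0^2\epsilon^{-2}\log(2+m\epsilon^2)\rceil$, so that $s\ge\epsilon^{-2}$. Apply (5) to the weights in $L_2(P)$. Since the $L_1$ norm is at most the $L_2$ norm,

$$\omega_s\le C_0\sqrt{\log(1+m\epsilon^2)/s}<\epsilon.$$

Proposition 1 gives a rule of order at most $s+1$, and every rule has order at most $m$.

**Part (b).** Rescale the weights to $[0,1]$, use $\|u\|_2^2\le\|u\|_1$ for $|u|\le1$, and account for signs. Haussler's bound then shows that any set of weights contains a $\theta$-net in $L_2(P)$ of size at most $(16/\theta)^{2V}$, for $0<\theta\le16$. (For $\theta\ge2$ a single weight suffices.)

In particular, some finite subfamily of constraints is an $\epsilon/2$-net for the distance $\mathbb E|w_j-w_{j'}|+|b_j-b_{j'}|$. A rule that is lossless and $\epsilon/2$-fair for this subfamily is lossless and $\epsilon$-fair for the whole family. We now work with the subfamily.

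Fix an integer $s\ge1$. For $l\ge0$, let $\mathcal N_l$ be a net at scale $\theta_l=16\cdot2^{-l}s^{-1/(2V)}$, so that $|\mathcal N_l|\le s4^{Vl}$. For large $l$ the net contains every weight, as an element of $L_2(P)$. Link each element of $\mathcal N_l$, $l\ge1$, to a nearest element of $\mathcal N_{l-1}$. Following these links gives finite sums

$$w_j=u_{j,0}+\sum_{l\ge1}u_{j,l},$$

where $u_{j,l}$ takes at most $s4^{Vl}$ distinct values as $j$ varies, and $\|u_{j,l}\|_2\le\theta_{l-1}$ for $l\ge1$.

The condition $\sum_j\mu_ju_{j,0}=0$ has codimension at most $s$. For each $l\ge1$, add together the coefficients of equal vectors $u_{j,l}$. This is a linear map that does not increase $\|\mu\|_1$. Then apply (5) with $k=\lceil s2^{-l}\rceil$, at a cost of less than $s2^{-l}$ in codimension. Intersecting all these subspaces gives

$$\omega_{2s}\le\sum_{l\ge1}C_0\,\theta_{l-1}\sqrt{\frac{2^l\log(1+2^l4^{Vl})}{s}}\le C\sqrt V\,s^{-(V+1)/(2V)}.$$

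This is below $\epsilon/2$ for some $s=O((V/\epsilon^2)^{V/(V+1)})$, and Proposition 1 applies.

**Part (c).** Let the constant $a\in(0,1)$ be fair. Since $\omega_m=0$, Proposition 1 gives lossless $(1/n)$-fair rules $h_n$ with $\mu^n\ge0$ and $\mu^n\cdot v(h_n)\ge0$. Put $r_n=f-\mu^n\cdot w$. Then

$$\min\{a,1-a\}\,\mathbb E|r_n|\le\mathbb E[r_n(h_n-a)]=\mathbb E[f(h_n-a)]-\mu^n\cdot v(h_n)+\mu^n\cdot v(a)\le1.$$

So the functions $\mu^n\cdot w$ are bounded in a finite-dimensional subspace of $L_1(P)$. Along a subsequence, $r_n\to r=f-\mu\cdot w$ in $L_1$ for some $\mu$, and $h_n$ converges weakly in $L_2$ to a classifier $h$ that is a measurable function of $(f,w)$. The limit is fair and lossless.

Passing to the limit in $\mathbb E[r_nh_n]=\mathbb E[r_n^+]$ gives $\mathbb E[rh]=\mathbb E[r^+]$. Hence $h=\mathbb I\{r>0\}$ almost surely on $\{r\ne0\}$. On $\{r=0\}$ we have $f=\mu\cdot w$, so $h$ is a function of $w$ alone there. ∎

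## Appendix B. Proof of Theorem 2

Let $P$ be uniform on $k$ points. Choose $\eta$ so that the $k$ values of $f=2\eta-1$ are linearly independent over $\mathbb Q$.

**Observation.** *If the weights are integer-valued, a rule of order at most $s$ takes values outside $\{0,1\}$ on at most $s$ of the points.*

Indeed, any $s+1$ of the vectors $w_J(x)\in\mathbb Z^J$ satisfy a nontrivial rational linear relation. If all the corresponding points were tied, their scores would satisfy the same relation.

Now suppose that $h$ is $\epsilon$-fair and has order at most $k/2$. Put $\chi=h-1/2\in\mathbb R^k$ and $\chi(G)=\sum_{x\in G}\chi(x)$. Then, in the Euclidean norm,

$$\|\chi\|_2^2\ge k/8,\qquad|\chi(G)|\le k\epsilon\ \text{ for every group }G. \tag{6}$$

In each part we choose $k$ and the groups so that (6) is impossible.

**Part (a).** For every $n$ there is a sign matrix $H$ with rows $H_1,\dots,H_{64n}\in\{\pm1\}^n$ such that

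$$\frac1{64n}\sum_r|\langle H_r,z\rangle|\ge\frac14\|z\|_2\quad\text{for all }z\in\mathbb R^n. \tag{7}$$

To see this, choose the entries independently and uniformly. For a unit vector $z$, the bound $\mathbb E\langle H_r,z\rangle^4\le3$ and Hölder's inequality give $\mathbb E|\langle H_r,z\rangle|\ge1/\sqrt3$. By symmetrization and contraction, the expected supremum over unit $z$ of this mean minus the empirical average is at most $2\sqrt{n/(64n)}=1/4$. Since $1/\sqrt3-1/4>1/4$, some $H$ satisfies (7).

Set

$$n=\min\{\lfloor m/256\rfloor,\lfloor(64\epsilon)^{-2}\rfloor\}\ge1,\qquad t=\lfloor\log_2(m/(128n))\rfloor\ge1.$$

Let $\mathcal X=[n]\times[t]$ and $k=nt$. For $r\le64n$ and $\sigma\in\{\pm1\}^t$, define $G_{r,\sigma}=\{(a,i):H_{ra}\sigma_i=1\}$. These groups give at most $128n2^t\le m$ constraints.

Write $\chi_i=\chi(\cdot,i)$. Since $\|\chi_i\|_2\le\sqrt n/2$, (6) gives $\sum_i\|\chi_i\|_2\ge k/(4\sqrt n)$. By (7), some row $r$ satisfies

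$$\sum_i|\langle H_r,\chi_i\rangle|\ge\frac{k}{16\sqrt n}.$$

Let $\sigma_i$ be the sign of $\langle H_r,\chi_i\rangle$. The left side equals $\chi(G_{r,\sigma})-\chi(G_{r,-\sigma})\le2k\epsilon$. Thus $\epsilon\ge1/(32\sqrt n)\ge2\epsilon$, a contradiction.

The order therefore exceeds $nt/2$. Here $n\ge c\min\{m,\epsilon^{-2}\}$. Also $m/(128n)\ge\max\{2,32m\epsilon^2\}$, so $t\ge c\log(2+m\epsilon^2)$. This proves (a).

**Part (b).** Let $\mathcal X=\{1,\dots,n\}^V$ and $k=n^V$. The groups are the upper halfspaces $\{x:x_V\ge a_0+\sum_{i<V}a_ix_i\}$, which have VC dimension at most $V$.

The whole grid is a group, so the mean $\bar\chi$ of $\chi$ satisfies $|\bar\chi|\le\epsilon$. For $\epsilon\le1/4$, the vector $\zeta=\chi-\bar\chi$ sums to zero and satisfies $\|\zeta\|_2^2\ge k/16$ and $|\zeta(G)|\le2k\epsilon$. We estimate the energy

$$I=-\sum_{x,y}\zeta(x)\zeta(y)\|x-y\|_2$$

in two ways.

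For the upper bound, let $u$ be a uniform unit vector with $u_V>0$, and put $G_{u,a}=\{x:u\cdot x\ge a\}$. For a constant $\kappa_V>0$,

$$\mathbb E_u\int_{\mathbb R}\big(1_{G_{u,a}}(x)-1_{G_{u,a}}(y)\big)^2da=\mathbb E_u|u\cdot(x-y)|=\kappa_V\|x-y\|_2 .$$

Because $\zeta$ sums to zero, expanding the square gives $\kappa_VI=2\,\mathbb E_u\int\zeta(G_{u,a})^2da$. The integrand vanishes outside an interval of length $n\sqrt V$. Hence $\kappa_VI\le8\sqrt V\,nk^2\epsilon^2$.

For the lower bound, the identity $\|z\|_2=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-r\|z\|_2^2})\,r^{-3/2}dr$ gives

$$I=\frac1{2\sqrt\pi}\int_0^\infty Q_r\,r^{-3/2}dr,\qquad Q_r=\sum_{x,y}\zeta(x)\zeta(y)e^{-r\|x-y\|_2^2}.$$

The Gaussian kernel is positive semidefinite, so $Q_r\ge0$. Choose $r_V$ such that $\sum_{z\in\mathbb Z^V\setminus\{0\}}e^{-r_V\|z\|_2^2}\le1/2$. For $r\ge r_V$, diagonal dominance gives $Q_r\ge\|\zeta\|_2^2/2\ge k/32$. Hence $I\ge k/(32\sqrt{\pi r_V})$.

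The two bounds imply $\epsilon^2\ge c'_Vn^{-(V+1)}$ for some $c'_V>0$. Take $n$ to be the largest integer for which this fails. For small $\epsilon$, the order must then exceed $n^V/2\ge c_V\epsilon^{-2V/(V+1)}$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** By Proposition 1, it suffices to bound $\omega_{3k}$. This is zero if $k\ge m$, so assume $k<m$.

Let $\mathcal H$ be the span of the weights in $L_2(P)$. For a probability vector $p$, consider the operator $\Sigma_p=\sum_jp_j\,w_j\otimes w_j$ on $\mathcal H$. Its nonzero eigenvalues are those of the matrix $(\sqrt{p_ip_j}\,\mathbb E[w_iw_j])_{i,j}$. Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of this matrix.

For $|J|=k$ and independent $\mathbf x_1,\dots,\mathbf x_k\sim P$, the integral Cauchy–Binet formula gives

$$\det(\mathbb E[w_iw_j])_{i,j\in J}=\frac1{k!}\,\mathbb E\Big[\det\big(w_j(\mathbf x_i)\big)_{j\in J,\,i\le k}^2\Big]\le\frac{D_k^{2k}}{k!}.$$

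The elementary symmetric polynomial $e_k(\lambda)$ is the sum of the principal $k\times k$ minors, and $\sum_{|J|=k}\prod_{j\in J}p_j\le1/k!$. Therefore $e_k(\lambda)\le D_k^{2k}/(k!)^2$.

Let $T_p=\sum_{i>k}\lambda_i$. The quantity $k!\,e_k(\lambda)$ is the sum of $\lambda_{i_1}\cdots\lambda_{i_k}$ over tuples of distinct indices. Summing over one index at a time omits fewer than $k$ eigenvalues at each step, so $k!\,e_k(\lambda)\ge T_p^k$. Consequently $T_p\le eD_k^2/k$ for every $p$.

Let $A$ range over self-adjoint operators on $\mathcal H$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le k$. The minimax theorem gives

$$\min_A\max_j\langle w_j,(I-A)w_j\rangle=\max_p\min_A\operatorname{tr}\big((I-A)\Sigma_p\big)=\max_pT_p\le\frac{eD_k^2}{k}.$$

For a minimizing $A$, let $Q$ project onto its eigenvectors with eigenvalue above $1/2$. Then $Q$ has rank at most $2k$ and $I-Q\preceq2(I-A)$. So $\|(I-Q)w_j\|_2^2\le2eD_k^2/k$ for all $j$.

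Apply (5) to the vectors $(I-Q)w_j$, and impose also $Q(\mu\cdot w)=0$. The total codimension is at most $3k$, and we obtain

$$\omega_{3k}\le C_0\sqrt{2e\log(1+m/k)}\;D_k/k .$$

**Part (b).** Choose $k$ groups and $k$ points whose incidence matrix $M$ has $|\det M|=D_k^k$. This is a positive integer, so $D_k\ge1$. Give these points the distribution and score of Appendix B. Put $s=\lfloor k/(2\log_2k)\rfloor\le k/2$.

Every $g\in[0,1]^k$ defines feasible quotas $b_G=\mathbb E[1_Gg]$. Suppose that each such choice admits an $\epsilon$-fair rule $h$ of order at most $s$. Then $\|M(h-g)\|_\infty\le k\epsilon$. By the observation in Appendix B, $h$ lies on an $s$-dimensional face $F$ of the cube. Hence $M[0,1]^k$, which has volume $D_k^k$, is covered by at most $3^k$ sets of the form $MF+[-k\epsilon,k\epsilon]^k$.

Each of these sets is a zonotope generated by $s$ columns of $M$ and $2k\epsilon$ times the $k$ coordinate vectors. Its volume is the sum of the absolute determinants of all $k$-subsets of generators. There are at most $4^k$ such subsets. Each determinant is, up to sign, $(2k\epsilon)^{k-l}$ times an $l\times l$ minor of $M$, for some $0\le l\le s$. By Hadamard's inequality that minor is at most $k^{s/2}\le2^k$ in absolute value. Thus, for some $l\le k/2$,

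$$D_k^k\le24^k(2k\epsilon)^{k-l}.$$

Since $D_k\ge1$ and $1\le k/(k-l)\le2$, this gives $2k\epsilon\ge D_k/576$, contrary to the hypothesis. ∎

## Appendix D. Proof of Proposition 1

Choose a subspace $U$ of codimension at most $s$ for which the supremum in the definition of $\omega_s$ is some $\omega<\epsilon$. Put $\kappa=(\epsilon-\omega)/5$. The set $Z=\{v(h):h\text{ a classifier}\}\subset\mathbb R^m$ is convex. It is compact because the classifiers form a weakly compact subset of $L_2(P)$.

**Step 1: $Z$ is close to a space of low dimension.** Let $\mathcal A=v(1/2)+U^\perp$, an affine space of dimension at most $s$. By duality,

$$\operatorname{dist}_\infty(v(h),\mathcal A)=\max_{\mu\in U,\ \|\mu\|_1\le1}\mathbb E[(\mu\cdot w)(h-1/2)]\le\omega/2.$$

Cover $Z$ by finitely many open $\ell_\infty$-balls of radius $\kappa$ with centers in $Z$. Choose a nearest point of $\mathcal A$ to each center, and combine these points using a partition of unity subordinate to the cover. This gives a continuous map $\Pi:Z\to\mathcal A$ with $\|\Pi z-z\|_\infty\le\omega/2+\kappa$.

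**Step 2: a continuous sparse selection.** Take a locally finite triangulation of $\mathcal A$ whose simplices have $\ell_\infty$-diameter at most $\kappa$. Let $\varphi_a$ be the barycentric coordinate of the vertex $a$. These functions are continuous and sum to one, and at most $s+1$ of them are nonzero at any point. Moreover,

$$\varphi_a(\Pi z)>0\quad\Longrightarrow\quad\|a-z\|_\infty\le\varrho:=\omega/2+2\kappa. \tag{8}$$

If a vertex $a$ has a coordinate $a_j\ge\varrho+\kappa$, choose one such $j$ and let $\ell(a)$ be the $j$-th coordinate vector. Otherwise let $\ell(a)=0$. Define the continuous map

$$\mu(z)=\frac2\kappa\sum_a\varphi_a(\Pi z)\,\ell(a).$$

It has three properties.

1. The vector $\mu(z)$ is nonnegative and has at most $s+1$ nonzero entries.
2. If $\mu_j(z)>0$, then $z_j\ge\kappa$, by (8).
3. If $\|\mu(z)\|_1<2/\kappa$, then some vertex with $\varphi_a(\Pi z)>0$ has $\ell(a)=0$. By (8), $\max_jz_j\le2\varrho+\kappa=\epsilon$.

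**Step 3: a fixed point.** We smooth the threshold with the ramp of [1]. For $\gamma>0$, the map

$$z\mapsto v\Big(\operatorname{clip}\big((f-\mu(z)\cdot w)/\gamma\big)\Big)$$

is continuous from $Z$ to $Z$. By Brouwer's theorem it has a fixed point $z^\gamma$. Write $\mu^\gamma=\mu(z^\gamma)$ and $h_\gamma=\operatorname{clip}((f-\mu^\gamma\cdot w)/\gamma)$, so that $v(h_\gamma)=z^\gamma$.

**Step 4: removing the smoothing.** Choose a sequence $\gamma\to0$ along which $z^\gamma$ converges to some $z$ and the support of $\mu^\gamma$ is a fixed set $J$. Then $|J|\le s+1$, and $\mu^\gamma$ converges to $\mu:=\mu(z)$, which is supported in $J$.

Where $f\ne\mu\cdot w$, the functions $h_\gamma$ converge pointwise to $\mathbb I\{f>\mu\cdot w\}$. Where $f=\mu\cdot w$, they coincide with $\operatorname{clip}((\mu-\mu^\gamma)\cdot w/\gamma)$. The latter are $[0,1]$-valued functions of $w_J$. Along a further subsequence they converge weakly in $L_2(P)$ to $\tau(w_J)$ for some measurable $[0,1]$-valued $\tau$.

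Hence $h_\gamma$ converges weakly to the thresholding rule $h$ defined by $J$, $\mu$ and $\tau$. It follows that $v(h)=z$.

**Step 5: accuracy and fairness.** Let $g$ be fair. By (2) and property 2,

$$1\ge\mathbb E[fh]-\mathbb E[fg]\ge\mu\cdot v(h)\ge\kappa\|\mu\|_1\ge0.$$

So $h$ is lossless and $\|\mu\|_1\le1/\kappa$. By property 3, $h$ is $\epsilon$-fair. ∎

## Appendix E. Proof of Proposition 2

**Part (a).** Let $\mu\ge0$ be optimal multipliers for the $m$ constraints in (3), and put $r_i=f(x_i)-\mu\cdot w(x_i)$. By complementary slackness, the optimal solutions are exactly the feasible $q$ such that $q_i=\mathbb I\{r_i>0\}$ whenever $r_i\ne0$ and every constraint with $\mu_j>0$ is tight.

Minimize $\frac12\sum_{i:r_i=0}q_i^2$ over this polytope. All constraints are affine, so multipliers exist. Thus there is a vector $\nu$, supported on tight constraints, such that for every $i$ with $r_i=0$ the solution $q_i$ minimizes $\frac12u^2-u\,\nu\cdot w(x_i)$ over $u\in[0,1]$. That is, $q_i=\operatorname{clip}(\nu\cdot w(x_i))$.

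**Part (b).** Regard the weights as vectors in $\mathbb R^N$ with the inner product $\langle u,u'\rangle=\frac1N\sum_iu_iu'_i$. Given $q\in[0,1]^N$, start from $g=0$. While $|\langle w_j,q-g\rangle|>\beta$ for some $j$, add $\pm\beta w_j$ to $g$, with the sign of that inner product. Each step lowers $\|q-g\|^2$ by at least $\beta^2$, so there are at most $\beta^{-2}$ steps.

Consequently, there is a set $\mathcal N\subset\mathbb R^m$, independent of $\xi$, with

$$|\mathcal N|\le(2m+1)^{1/\beta^2}\le e^{16L^3/\epsilon^2},$$

that approximates every vector $(\langle w_j,q\rangle-b_j)_j$ to within $\beta$ in $\ell_\infty$.

Let $q$ be feasible, let $a\in\mathcal N$ be its approximation, and put $Y_j=a_j/\beta+\xi_j$. Feasibility gives $Y_j\le\epsilon/(2\beta)+2$ for all $j$, and tightness of $j$ gives $Y_j\ge\epsilon/(2\beta)-1$. So every tight constraint has $Y_j$ within $3$ of $\max_iY_i$.

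Now fix $a\in\mathcal N$ and $s<m$. Condition on the indices of the $s$ largest $Y_j$ and on the values of the others, the largest of which we call $y$. The top $s$ variables are then independent, each conditioned to exceed $y$. By memorylessness, each is at most $y+3$ with probability at most $1-e^{-3}$. Therefore more than $s$ of the $Y_j$ lie within $3$ of the maximum with probability at most $(1-e^{-3})^s\le e^{-s/20}$. For $s\ge m$ this probability is zero.

Take $s=\lceil20(16L^3/\epsilon^2+L)\rceil$ and apply a union bound over $\mathcal N$. ∎

## Appendix F. Proof of Theorem 4

Let $s=O(L^3/\epsilon^2)$ be as in Appendix E, and write $\hat{\mathbb E}$ for the sample average.

Fix $J$ with $|J|\le s$, and consider the rules (4) with $\mu$ and $\nu$ supported in $J$. For $u\in[0,1)$, such a rule exceeds $u$ exactly when $f>\mu\cdot w$, or when both $f\ge\mu\cdot w$ and $\nu\cdot w>u$. Each of these three conditions defines a class of VC dimension at most $s$, so the rules have pseudo-dimension $O(s)$.

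Multiplication by a fixed $w_j$ does not increase Rademacher complexity. Apply the standard uniform convergence bound and take a union bound over the at most $(m+1)^{s+1}$ pairs $(J,j)$. With probability at least $1-\delta/2$, all rules (4) with $\mu$ and $\nu$ supported in a common set of size at most $s$ satisfy

$$\max_j\big|\hat{\mathbb E}[w_jh]-\mathbb E[w_jh]\big|\le C\sqrt{sL/N}\le\epsilon/4. \tag{9}$$

Fix a fair classifier $g$. Each of the following events fails with probability at most $me^{-L}\le\delta/8$.

- All $\xi_j\le L$, and hence all $\alpha_j\in[\epsilon/4,\epsilon/2]$.
- For all $j$, $\hat{\mathbb E}[w_jg]\le b_j+\epsilon/4$. This follows from Hoeffding's inequality, since $N\ge32L/\epsilon^2$.
- The conclusion of Proposition 2(b) holds.

Assume these events and (9). Then $q_i=g(x_i)$ is feasible for (3), and $\hat h$ has order at most $s$. By Proposition 2(a) and (9), $v_j(\hat h)\le\alpha_j+\epsilon/4\le\epsilon$ for every $j$.

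If $\mu_j>0$, constraint $j$ is tight, so $v_j(\hat h)\ge\alpha_j-\epsilon/4\ge0$. Thus $\mu\cdot v(\hat h)\ge0$, and $\hat h$ is lossless by (2). ∎
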